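# One Realization of the Voter Model Reveals Almost All of a Sparse Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time voter model on a connected undirected network of $n$ nodes with self-loops, started from independent Bernoulli states and observed until consensus. The process is absorbing, and existing guarantees for learning a general network use a number of realizations that grows with $n$. We show that one realization suffices to learn almost all of the network. If the mean square degree is bounded and the maximum degree is at most $\exp((\log n)^{0.65})$, then maximum likelihood estimates all but $o(n)$ rows of the interaction matrix with vanishing error and identifies the corresponding neighborhoods. No expansion, mixing or homogeneity assumption is needed. The result rests on a new property of the dynamics: on every connected network of bounded degree, all but $o(n)$ nodes change state at least $(\log n)^{2/\log 2-o(1)}$ times before consensus. We prove that the exponent $2/\log 2=2.885\ldots$ is sharp. We also show that the expected number of misidentified neighborhoods cannot be reduced to $n^{1-c}$ for any $c>0$, even on graphs of maximum degree four.

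## 1 Introduction

The voter model [HL75] is a basic model of opinion formation. In discrete time it is a Markov chain on $\{0,1\}^n$ in which, given $X_s$, the coordinates of $X_{s+1}$ are independent and

$$X_{s+1,u}\sim \mathrm{Ber}(a_u^\top X_s).\tag{1.1}$$

Here $a_u^\top$ is row $u$ of a stochastic matrix $A$, whose support is the interaction network. The inference problem is to estimate $A$ from observed states.

Once consensus is reached, further observation gives no information. The usual remedy is to collect many independent realizations. A population may settle a question only once, however, so it is natural to ask what a single realization reveals.

A node provides information only at steps when its neighborhood contains both states. Standard tests need order $\log n$ such steps to locate its neighbors among $n$ candidates. On a bounded-degree graph, the expected number of these steps, averaged over nodes, is of order $n$. This follows from the quadratic variation of the degree-weighted mean state. The average turns out to be misleading, because a vanishing fraction of nodes can account for nearly all of it.

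We determine how little activity a *typical* node can have. The answer is a power of $\log n$, and the possibility of learning from one realization follows because this power exceeds one.

### 1.1 Related work

Vojnović and Zhou [VZ22] studied likelihood estimation of $A$ from $m$ realizations run to consensus. Their upper bound covers general irreducible aperiodic matrices. For the networks considered here, its hypotheses require $m$ of order at least $n^4/(\log n)^2$. They also showed, on a path, that special initial states can leave most nodes without any informative interaction.

Du, Ha and Solé-Pi [DHS25] found the threshold for exact recovery of directed Erdős–Rényi graphs with polynomially large degrees. Their result includes regimes in which one realization suffices, and it uses mixing in a bounded number of steps. For general graphs of maximum degree $\Delta$, they observe that $O(\Delta^2\log n)$ realizations suffice. They ask whether $O(1)$ realizations suffice for a connected bounded-degree graph [DHS25, Section 1.4].

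Networks have also been learned from repeated epidemic cascades [NS12] and from one trajectory of Glauber dynamics [BGS18, SWMM26]. Glauber dynamics is ergodic, so its trajectory can be made as long as needed.

The number of state changes of a voter has been studied on lattices [BFK96], and the number of discordant edges on random regular graphs [ABHHQ22]. We know of no earlier bound for a typical node of an arbitrary connected graph that reaches the level $\log n$.

Our proofs use a heat kernel bound of Lyons [L05], the spectral argument behind Markov type [B92], a $K$-functional in the sense of interpolation theory [BL76], and weak majorization [MOA11]. The pair equation in Appendix B is the usual equation for coalescence times, as in [A17]. It is also a form of the Lyapunov equation in [VZ22].

### 1.2 Summary of our contributions

All results concern the model of Section 2.1: a connected undirected network with self-loops and independent Bernoulli initial states.

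Let $K_v$ be the number of state changes of node $v$. If the maximum degree is at most $\exp((\log n)^\beta)$, with $0<\beta<1$, we show that a node drawn from the stationary distribution satisfies

$$K_v\ge(\log n)^{2(1-\beta)/\log 2-o(1)}$$

with probability tending to one. For bounded degrees the exponent is $2/\log 2$, and we construct graphs of maximum degree four showing that it cannot be increased.

We deduce that one realization identifies the neighborhoods of all but $o(n)$ nodes, provided that the mean square degree is bounded and $\beta<1-\frac12\log 2=0.653\ldots$. This covers all connected bounded-degree graphs, as well as the giant component of a sparse Erdős–Rényi graph. The estimator is unregularized maximum likelihood, which is a concave program for each row. The question of [DHS25] therefore has a positive answer, with a single realization, when $o(n)$ nodes may be missed.

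Some exceptional nodes are unavoidable. For every $c>0$ there are graphs of maximum degree four on which any estimator misidentifies $n^{1-o(1)}$ neighborhoods in expectation, for some labeling, even from $(\log n)^{1-c}$ realizations.

### 1.3 Organization of the paper

Section 2 gives definitions and background. Section 3 treats state changes, with the lower bound in Theorem 3.1 and its sharpness in Theorem 3.2. Section 4 treats estimation, with the upper bound in Theorem 4.1 and the lower bound in Theorem 4.2. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Model formulation

Let $V=\{1,\dots,n\}$. A *network* is a symmetric array of weights $w_{u,v}\in\{0\}\cup[1,\infty)$, with $w_{u,u}\ge1$, whose positive entries form a connected graph. The *degree* of $u$ is $w_u=\sum_v w_{u,v}$. We put

$$D=\max_u w_u,\qquad a_{u,v}=\frac{w_{u,v}}{w_u},\qquad \pi_u=\frac{w_u}{\sum_v w_v}.$$

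The *lazy voter model* on a simple graph with degrees $d_u$ has weight $1$ on each edge and $w_{u,u}=d_u$.

The initial states are independent $\mathrm{Ber}(p)$ variables, for a fixed $p\in(0,1)$. The consensus time is $\tau$, and the process is constant afterwards. We write $\mathcal F_s$ for its filtration, $X^v=(X_{s,v})_{s\ge0}$ for the path of node $v$, and

$$\rho(v,x)=\|X^v-X^x\|_1$$

for the number of steps at which $v$ and $x$ disagree.

We can realize (1.1) by letting each node $u$ copy a node drawn from $a_u$. Following these choices backward from $(v,s)$ gives a walk with transition matrix $A$, whose position at time zero is the *ancestor* of $(v,s)$. Two such walks are independent until they meet.

Logarithms are natural, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$.

### 2.2 Markov chains background

For a finite irreducible reversible chain, Lyons [L05, Lemma 3.6 and Remark 3.8, arXiv numbering] proves

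$$\left|A^s(v,x)/\pi_x-1\right|\le \frac{1}{ac\sqrt{s+1}},$$

where $a=\min_x a_{x,x}>0$ and $c$ is the least positive value of $\pi_xa_{x,y}$ with $x\ne y$. For a network this gives

$$A^s(v,x)\le 2D^2/\sqrt{s+1},\qquad 0\le s<n^2.\tag{2.1}$$

The process $\pi^\top X_s$ is a martingale in $[0,1]$ [HP01]. Before consensus, its increments have conditional variance at least $1/(2n^2D^3)$. Hence $\mathbb E\tau\le n^2D^3$.

Let $Y$ be a stationary chain with matrix $A$, and let $\Theta$ map $V$ into a Hilbert space. For even $b\ge D$, an integer $L\ge4$, and $0\le\ell\le Lb$,

$$\mathbb E\|\Theta(Y_0)-\Theta(Y_\ell)\|^2\le L\,\mathbb E\|\Theta(Y_0)-\Theta(Y_b)\|^2.\tag{2.2}$$

Indeed, every eigenvalue $\lambda$ of $A$ lies in $[-1+2/D,1]$ and so satisfies $1-\lambda^\ell\le L(1-\lambda^b)$.

### 2.3 Miscellaneous definitions

For a sequence $h$, let $\mathrm{TV}(h)=\sum_s|h(s+1)-h(s)|$. Thus $K_v=\mathrm{TV}(X^v)$. The number of changes *at resolution* $W\ge1$ is

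$$K_v(W)=\min_{h:\mathbb Z_+\to\{0,1\}}\left\{\mathrm{TV}(h)+\|h-X^v\|_1/W\right\}.\tag{2.3}$$

It is at most $K_v$ and is nonincreasing in $W$, while $WK_v(W)$ is nondecreasing. Moreover,

$$|K_v(W)-K_x(W)|\le\rho(v,x)/W.\tag{2.4}$$

Every maximal constant stretch of a minimizer $h$ has length at least $W$, since flipping a shorter stretch would lower the cost. Using $h$ as a competitor at resolution $2W$ gives

$$\|h-X^v\|_1\le2W\big(K_v(W)-K_v(2W)\big).\tag{2.5}$$

## 3 State changes before consensus

**Theorem 3.1.** *Fix $\beta\in(0,1)$ and $0<\gamma<2(1-\beta)/\log2$. Uniformly over networks with $D\le\exp((\log n)^\beta)$,*

$$\sum_v\pi_v\,\mathbb P\big[K_v\le(\log n)^\gamma\big]\to0.$$

**Theorem 3.2.** *For every $\gamma>2/\log2$, there is a sequence of connected graphs of maximum degree four, with $n\to\infty$, on which the lazy voter model satisfies*

$$\frac1n\sum_v\mathbb P\big[K_v>(\log n)^\gamma\big]\to0.$$

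Theorem 3.2 is proved in Appendix B.

The idea behind Theorem 3.1 is as follows. The average state over the nodes reached from $v$ within $t$ steps is nearly a martingale, and it moves little in fewer than $\sqrt t$ steps. Each slow change of $v$ forces this average to travel between $0$ and $1$, oscillating on the way. These oscillations are changes of nearby nodes at resolution $\sqrt t$. We show that passing from $t$ to $\sqrt t$ increases the logarithm of the number of changes by about $2$ on average. For bounded degrees, this can be repeated about $\log\log n/\log2$ times.

Fix a small $\delta>0$, and put

$$k_0=\sqrt{\log\log n},\qquad k=(\log n)^3,\qquad M=(\log n)^5.$$

**Lemma 3.1.** *Uniformly in $v$ and in $W\le M\exp((\log n)^{1-\delta})$, we have $K_v(W)\ge k_0+1$ w.h.p.*

**Lemma 3.2.** *For every $v$ and all integers $0\le\ell\le t$ with $t\ge1$, there is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that*

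$$\sum_xA^\ell(v,x)\rho(v,x)\le t\,\big(4K_v(t)+2Z\big).$$

Let $T$ satisfy $(\log n)^{\beta+\delta}\le\log T\le(\log n)^{1-\delta}$, so that $D$ and $M$ are $T^{o(1)}$. A *random scale* for $T$ is a uniformly chosen power of two in $[T^{1-\delta},T]$.

In the next three statements, $t$ is a random scale and $v\sim\pi$. They are independent of each other and of the process. All estimates are uniform in $T$ and in the network. Define

$$r_t=\frac1t\sum_{\ell=0}^{t-1}A^\ell,\qquad f_s=\sum_xr_t(v,x)X_{s,x}.$$

Call $(v,t)$ *moderate* if $k_0\le K_v(Mt)\le2k$. A *$\zeta$-transition* is a time interval of length at most $\zeta t$ across which $f$ changes by at least $1-\zeta$.

**Lemma 3.3.** *Fix $\zeta\in(0,1/2)$. W.h.p., if $(v,t)$ is moderate, then $f$ has at least $(1-\zeta)K_v(Mt)$ disjoint $\zeta$-transitions that alternate in direction.*

**Lemma 3.4.** *Fix $\zeta,\epsilon>0$ and $0<a<a'<1$. The following hold w.h.p.*

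1. *$|f_s-f_{s'}|\le\zeta$ whenever $|s-s'|\le t^{1/2-\delta}$.*
2. *If $(v,t)$ is moderate, then $f$ crosses $[a,a']$ at least $(1-\epsilon)K_v(Mt)/(a'-a)$ times, counting both directions.*

For a constant $L_0$, define $\varphi(y)=y-1$ on $[0,1]$ and $\varphi(y)=\min\{\log y,L_0\}$ for $y\ge1$. This function is bounded, concave and nondecreasing.

**Proposition 3.1.** *There is $L_0=L_0(\delta)$ such that w.h.p., if $(v,t)$ is moderate, then*

$$\sum_xr_t(v,x)\,\varphi\!\left(\frac{K_x(t^{1/2-2\delta})}{K_v(Mt)}\right)\ge2-\delta.$$

These five statements are proved in Appendix A.

*Proof of Theorem 3.1.* Define $T_j$ by $\log T_j=(1/2-3\delta)^j(\log n)^{1-\delta}$. Let $J$ be the last index with $\log T_J\ge(\log n)^{\beta+\delta}$. By the assumption on $\gamma$, we can choose $\delta$ so small that, for large $n$,

$$(2-2\delta)J\ge\gamma\log\log n+2.\tag{3.1}$$

Take independent random scales $t_j$ for $T_j$. They satisfy $Mt_{j+1}\le t_j^{1/2-2\delta}$. Draw $v_0\sim\pi$ and then $v_{j+1}\sim r_{t_j}(v_j,\cdot)$. Each $v_j$ has law $\pi$ and is independent of the process and the scales. Put

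$$g_j=K_{v_j}(Mt_j),\qquad \varphi_j=\varphi(g_{j+1}/g_j),$$

with $\varphi_j=0$ if $g_j=0$.

By (2.4), $g_j\le g_{j+1}+\rho(v_j,v_{j+1})/(Mt_j)$. By reversibility, $v_j$ has law $r_{t_j}(v_{j+1},\cdot)$ given $v_{j+1}$. Lemma 3.2 and Markov's inequality therefore give

$$\mathbb P\big[g_{j+1}\le2k,\ g_j>g_{j+1}+1/J\big]\le J(8k+2)/M=o(1/J).$$

Also $g_0\ge k_0+1$ w.h.p., by Lemma 3.1. Thus, outside an event of probability $o(1)$, the inequality $K_{v_J}\le(\log n)^\gamma$ implies that $g_j\le g_{j+1}+1/J$ for all $j<J$ and that every $(v_j,t_j)$ is moderate. In that case

$$\sum_{j<J}\varphi_j\le\sum_{j<J}\left(\log\frac{g_{j+1}}{g_j}+\frac1J\right)\le\gamma\log\log n+1.\tag{3.2}$$

Now consider the conditional mean of $\varphi_j$ given the process, the scales and $v_0,\dots,v_j$. By Proposition 3.1, the expected number of moderate indices at which this mean is below $2-\delta$ is $o(J)$. The $\varphi_j$ are bounded, so by Azuma's inequality their sum is w.h.p. within $o(J)$ of the sum of their conditional means. Hence w.h.p., if all indices are moderate, then $\sum_j\varphi_j\ge(2-2\delta)J$.

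This is incompatible with (3.1) and (3.2). Therefore $\mathbb P[K_{v_J}\le(\log n)^\gamma]\to0$. ∎

## 4 Parameter estimation

### 4.1 Parameter estimation error upper bound

We observe one realization $X_0,\dots,X_\tau$. The likelihood factorizes over rows. Let $\hat a_u$ be any maximizer, over all probability vectors $a$ on $V$, of

$$\sum_{s<\tau}\log\sum_xa_x\mathbb I\{X_{s,x}=X_{s+1,u}\}.$$

The estimator uses no knowledge of the degrees, the support or $p$.

Let $D_u=\max\{w_v:w_{u,v}>0\}$. The following lemma is proved in Appendix C.

**Lemma 4.1.** *For every node $u$, every $\epsilon\in(0,1]$ and every $h>0$,*

$$\mathbb P\big[K_u\ge h,\ \|\hat a_u-a_u\|_1>\epsilon\big]\le6nD_u\exp\left(-2^{-18}D_u^{-13}\epsilon^2h\right).$$

**Theorem 4.1.** *Fix $C_0>0$, $0<\beta<1-\frac12\log2$, and $0<\kappa<(1-\beta)/\log2-1/2$. Consider networks with*

$$\sum_uw_u^2\le C_0n,\qquad D\le\exp((\log n)^\beta).$$

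*Uniformly over these networks, the expected number of nodes $u$ for which either*

$$\|\hat a_u-a_u\|_1\le(\log n)^{-\kappa}\qquad\text{or}\qquad\{v:\hat a_{u,v}\ge1/\log\log n\}=\{v:a_{u,v}>0\}$$

*fails is $o(n)$. In particular, $\mathbb E\sum_u\|\hat a_u-a_u\|_1=o(n)$.*

*Proof.* Choose $\gamma$ with $1+2\kappa<\gamma<2(1-\beta)/\log2$. Since $\pi_u\ge1/(C_0n)$, Theorem 3.1 shows that the expected number of nodes with $K_u\le(\log n)^\gamma$ is $o(n)$.

The number of nodes with $D_u>k_0$ is at most $\sum_{v:w_v>k_0}w_v\le C_0n/k_0=o(n)$. For every other node, apply Lemma 4.1 with $h=(\log n)^\gamma$ and $\epsilon=(\log n)^{-\kappa}$. Its bound is $o(1)$. The positive entries of these rows are at least $1/k_0$, so thresholding recovers their supports. ∎

When $D$ is bounded, the reliable rows can be read off from the data. By Lemma 4.1 and a union bound, w.h.p. the first conclusion holds simultaneously at all nodes with $K_u\ge(\log n)^\gamma$, and hence so does the second.

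### 4.2 Sampling complexity lower bound

**Theorem 4.2.** *For every $c>0$, there is a sequence of connected graphs of maximum degree four, with $n\to\infty$, having the following property. For every estimator based on at most $(\log n)^{1-c}$ independent realizations of the lazy voter model, there is a labeling of the nodes for which the expected number of misidentified neighborhoods is at least $n^{1-o(1)}$.*

The proof is in Appendix C. We do not determine the exact order of the $o(n)$ term in Theorem 4.1, and we do not claim that its condition on $D$ is optimal.

## A State changes: lower bound

### A.1 Proof of Lemma 3.1

By monotonicity, we may take $W=\lceil\exp(2(\log n)^{1-\delta})\rceil$. Let $s_i=W^{3^i}$, and let $\ell$ be the last index with $s_\ell\le n$. Then $\ell$ is of order $\log\log n$.

Fix $0\le j<W$ and $i<i'\le\ell$. The backward walks from $(v,s_i+j)$ and $(v,s_{i'}+j)$ have at most $2s_i$ times at which to meet. By (2.1), they first meet at any given time with probability at most $2D^2/\sqrt{s_{i'}-s_i}$. So their ancestors coincide with probability $O(D^2W^{-1/2})$.

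Thus w.h.p. the $\ell+1$ ancestors are distinct, and their states are then independent $\mathrm{Ber}(p)$ variables. Let $R_j$ count the indices $i<\ell$ for which $(X_{s_i+j,v},X_{s_{i+1}+j,v})=(0,1)$. We have $R_j\ge p(1-p)\ell/2$ w.h.p. By Markov's inequality, w.h.p. this holds for at least half of the values of $j$.

On each pair counted by $R_j$, any path $h$ either jumps between the two times or disagrees with $X^v$ at one of them. The pairs are disjoint. Averaging over $j$ gives

$$K_v(W)\ge\frac1W\sum_jR_j\ge p(1-p)\ell/4.\qquad∎$$

### A.2 Proof of Lemma 3.2

The case $\ell=0$ is trivial. For $\ell\ge1$, put $\xi_s=|X_{s+\ell,v}-X_{s,v}|$ and

$$q_s=\mathbb E[\xi_s\mid\mathcal F_s]=\sum_xA^\ell(v,x)|X_{s,x}-X_{s,v}|.$$

We have $\mathbb E[e^{q_s/2-\xi_s}\mid\mathcal F_s]\le1$. For each residue $j$ modulo $\ell$, the sum $S_j=\sum_{s\equiv j}(q_s/2-\xi_s)$ therefore satisfies $\mathbb ES_j^+\le\mathbb Ee^{S_j}\le1$. With $Z=\ell^{-1}\sum_jS_j^+$, we obtain

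$$\sum_sq_s\le2\sum_s\xi_s+2\ell Z.$$

A minimizer $h$ at resolution $\ell$ gives

$$\sum_s\xi_s\le\ell\,\mathrm{TV}(h)+2\|h-X^v\|_1\le2\ell K_v(\ell)\le2tK_v(t).\qquad∎$$

### A.3 Proof of Lemma 3.3

Fix a power of two $L\ge3/\zeta$ and an integer $I$. Let $b$ be a random scale, and let $Y$ be an independent stationary chain. For each $x$, put $g_x=K_x(Mb)$. Let $h_x$ be a minimizer in (2.3) at resolution $W=2^{I+3}b$, and let

$$P_x=\{\sigma\ge1:h_x(\sigma)\ne h_x(\sigma-1)\}$$

be its set of jumps.

**Step 1: nodes with no intermediate scales.** Fix $x$ and the realization. The function $\log K_x(\cdot)$, truncated to $[0,\log(10k)]$, is monotone. Its mean decrement between $b$ and $M^2b$ is therefore $O(\log M\log k/\log T)=o(1)$.

Call $x$ *flat* if $2\le K_x(b)\le(1+\epsilon_n)K_x(M^2b)$. For a suitable deterministic $\epsilon_n\to0$, we conclude that

$$\text{w.h.p., if }K_x(\cdot)\text{ takes a value in }[2,5k]\text{ on }[b,M^2b],\text{ then }x\text{ is flat.}\tag{A.1}$$

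By (2.5), a flat node satisfies

$$\|h_x-X^x\|_1=o(bg_x),\qquad|P_x|=(1+o(1))g_x.\tag{A.2}$$

Let $\chi$ be the piecewise linear function that equals $1$ on $[k_0,3k]$ and $0$ outside $[k_0/2,4k]$. Put $\chi_x=\chi(g_x)$.

Let $(v,x)=(Y_0,Y_\ell)$, where $\ell\le L2^Ib$ may be chosen at random given $b$. We claim that w.h.p.

$$\chi_v=\chi_x=0,\quad\text{or both nodes are flat and }g_x=(1+o(1))g_v.\tag{A.3}$$

Suppose that $\chi_v>0$. Outside an event of probability $o(1)$, the node $v$ is flat by (A.1), and $\rho(v,x)\le\sqrt M\,bg_v$ by Lemma 3.2. Then (2.4) gives $|g_x-g_v|\le g_v/\sqrt M$. Since $x\sim\pi$ is independent of $b$ and of the process, (A.1) applies to $x$ as well. The case $\chi_x>0$ follows by reversibility.

**Step 2: an embedding of the jumps.** Fix a smooth function $\phi\ge0$ supported in $[-1/2,1/2]$, with $\|\phi\|_2=1$. For $q=2^ib$, $1\le i\le I$, define $\Theta_q(x)\in L^2(\mathbb R)\oplus L^2(\mathbb R)$ as follows. Its first component is

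$$\frac{\chi_x}{\sqrt{q|P_x|}}\sum_{\sigma\in P_x\text{ upward}}\phi\!\left(\frac{\cdot-\sigma}q\right),$$

and its second component is the same sum over downward jumps. Set $\Theta_q(x)=0$ if $P_x$ is empty. Jumps are at least $W$ apart, so $\|\Theta_q(x)\|\le1$.

For $\sigma\in P_v$, let $d_\sigma$ be the distance to the nearest jump of $h_x$ in the same direction. In the second case of (A.3),

$$\|\Theta_q(v)-\Theta_q(x)\|^2=\frac{2\chi_v^2}{|P_v|}\sum_{\sigma\in P_v}\psi(d_\sigma/q)+o(1),\tag{A.4}$$

where $\psi(z)=1-\int\phi(y)\phi(y+z)\,dy$. This function satisfies $\mathbb I\{z\ge1\}\le\psi(z)\le C\min\{z,1\}^2$.

If $0\le j<\min\{d_\sigma,W/2\}$, then $h_x$ differs from $h_v$ at time $\sigma-1-j$ or at time $\sigma+j$. Consequently,

$$\sum_{\sigma\in P_v}\min\{d_\sigma,W/2\}\le\|h_v-h_x\|_1\le\rho(v,x)+o(bg_v).$$

We also have $\sum_{i\ge1}2^i\min\{z2^{-i},1\}^2\le4z$. Taking $\ell=b$ and using Lemma 3.2, we obtain

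$$\sum_{i=1}^I2^i\,\mathbb E\|\Theta_{2^ib}(Y_0)-\Theta_{2^ib}(Y_b)\|^2\le C\,\mathbb E\!\left[\mathbb I\{Y_0\text{ flat}\}\frac{\rho(Y_0,Y_b)}{bg_{Y_0}}\right]+o(1)\le C_1$$

for large $n$. The constant $C_1$ does not depend on $I$.

Choose a deterministic $i$ whose term is at most $C_1/I$. Put $q=2^ib$ and $t=Lq$. Apply (2.2) conditionally on $b$ and the process. For $v\sim\pi$ and $x\sim r_t(v,\cdot)$, it gives

$$\mathbb E\|\Theta_q(v)-\Theta_q(x)\|^2\le C_1L/I.\tag{A.5}$$

**Step 3: transitions of the average.** For an upward jump $\sigma\in P_v$ and a path $y$ with values in $[0,1]$, define

$$e_\sigma(y)=1-\frac1q\sum_{j=0}^{q-1}\big(y(\sigma+q+j)-y(\sigma-2q+j)\big)\in[0,2].$$

For a downward jump, reverse the sign of the sum. The time windows used by different jumps are disjoint. If $d_\sigma<q$, then $e_\sigma(h_x)=0$.

Let $\mathcal E$ be the event that $v$ is flat and $\chi_v=1$. By (A.2)–(A.4), on $\mathcal E$ and outside an event of probability $o(1)$,

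$$\frac1{|P_v|}\sum_\sigma e_\sigma(X^x)\le\|\Theta_q(v)-\Theta_q(x)\|^2+o(1).$$

Since $e_\sigma$ is affine, averaging over $x$ and using (A.5) gives

$$\mathbb E\left[\frac{\mathbb I_{\mathcal E}}{|P_v|}\sum_\sigma e_\sigma(f)\right]\le C_1L/I+o(1).$$

If $e_\sigma(f)\le\zeta$, then $f$ has a $\zeta$-transition in the window of $\sigma$, in the direction of $\sigma$. By Markov's inequality, on $\mathcal E$ this fails for at most $\zeta|P_v|/3$ jumps, except with probability $3C_1L/(I\zeta^2)+o(1)$. Deleting these jumps leaves an alternating subsequence of length at least $(1-2\zeta/3)|P_v|$.

The law of $t=L2^ib$ is within $o(1)$ in total variation of the law of a random scale. By (A.1), w.h.p. a moderate pair $(v,t)$ satisfies $\mathcal E$ and $|P_v|=(1+o(1))K_v(Mt)$. The failure probability in the lemma thus has upper limit at most $3C_1L/(I\zeta^2)$. Since $I$ is arbitrary, it tends to zero. ∎

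### A.4 Proof of Lemma 3.4

Condition on $v$ and $t$. Since $r_tA-r_t=(A^t-A^0)/t$, the drift of $f$ is at most $1/t$ per step in absolute value. By (2.1),

$$\sum_xr_t(v,x)^2\le4D^2/\sqrt t=t^{-1/2+o(1)}.$$

Node updates are conditionally independent. So, from any state, the Azuma–Hoeffding inequality bounds the probability of a change larger than $\zeta$ within $t^{1/2-\delta}$ steps by $\exp(-t^{\delta/2})$. As $\tau\le n^3$ w.h.p. and $t^{\delta/2}\gg\log n$, a union bound proves the first assertion.

For the second assertion, take $\zeta$ small. Call an upcrossing of $[a,a']$ *successful* if it ends at a value at most $a'+\zeta$, and $f$ then reaches $[1-\zeta,1]$ within $\zeta t$ steps, before returning to $[0,a]$. Define successful downcrossings symmetrically. The outcome of a crossing is determined by the time the next crossing is completed.

During these $\zeta t$ steps the total drift is at most $\zeta$, and a step larger than $\zeta$ has probability $o(1)$. Optional stopping bounds the conditional probabilities of success by

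$$q_+=\frac{a'-a+4\zeta}{1-a},\qquad q_-=\frac{a'-a+4\zeta}{a'}$$

for upcrossings and downcrossings, respectively.

Divide the crossings into phases. The first phase ends at the first successful upcrossing, the second at the next successful downcrossing, and so on. Let $N_i$ count the crossings of phase $i$ in the direction that ends it, with $N_i=\infty$ if the phase never ends. A completed phase contains at least $2N_i-1$ crossings.

The $N_i$ dominate independent geometric variables with alternating parameters $q_+$ and $q_-$. The mean number of crossings per phase is therefore at least

$$\frac1{q_+}+\frac1{q_-}-1,$$

which tends to $1/(a'-a)$ as $\zeta\to0$. By the strong law of large numbers, for small $\zeta$ we have w.h.p.

$$\sum_{i\le j}(2N_i-1)\ge\frac{(1-\epsilon/2)\,j}{a'-a}\qquad\text{for all }j\ge k_0/3.$$

By the first assertion, every $\zeta$-transition contains a successful crossing in its direction. By Lemma 3.3, a moderate pair completes at least $(1-\zeta)K_v(Mt)-1$ phases. The second assertion follows. ∎

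### A.5 Proof of Proposition 3.1

Throughout, we work on the event that $(v,t)$ is moderate. Put $g=K_v(Mt)$ and $W=t^{1/2-2\delta}$. Let $\Gamma:(0,1)\to[0,\infty)$ be the nonincreasing rearrangement of $K_x(W)/g$ under $x\sim r_t(v,\cdot)$.

We first show that, for fixed $\eta\in(0,1)$ and $\epsilon>0$, w.h.p.

$$\int_\eta^1\Gamma(y)\,dy\ge\frac1\eta-1-\epsilon.\tag{A.6}$$

We may assume that the integral is at most $1/\eta$. Choose weights $0\le r'(x)\le r_t(v,x)$ of total mass $1-\eta$, placed on the smallest values of $K_x(W)$. Then

$$\sum_xr'(x)K_x(W)=g\int_\eta^1\Gamma.$$

Let $h_x$ be minimizers at resolution $W$. Define $z=\sum_xr'(x)h_x$ and $f'=\sum_xr'(x)X^x$. We have

$$\mathrm{TV}(z)\le g\int_\eta^1\Gamma,\qquad\|z-f'\|_1\le2kW/\eta,\qquad f-\eta\le f'\le f.$$

Fix $\theta>4\zeta>0$. For large $n$, every time interval of length $t^{1/2-\delta}$ contains a time at which $|z-f'|\le\zeta$. Move each time to the first such time at or after it. This map preserves order, and by Lemma 3.4 it changes $f$ by at most $\zeta$. Each crossing of $[a,a+\eta+\theta]$ by $f$ therefore yields a crossing of $[a+2\zeta,a+\theta-2\zeta]$ by $z$.

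For $a=\theta,2\theta,\dots$ with $a+\eta+\theta<1$, the latter intervals are disjoint. Applying Lemma 3.4 to these finitely many values of $a$ gives, w.h.p.,

$$\mathrm{TV}(z)\ge\left(\frac{1-\eta}\theta-2\right)(\theta-4\zeta)\,\frac{(1-\zeta)g}{\eta+\theta}.$$

Taking $\theta$ and then $\zeta$ small proves (A.6).

Fix $\eta_0>0$ and set $L_0=2\log(1/\eta_0)$. By (A.6) on a finite grid and monotonicity, w.h.p.

$$\int_\eta^1\big(\Gamma(y)-y^{-2}\big)\,dy\ge-2\epsilon\qquad\text{for all }\eta\in[\eta_0,1].$$

With $\varphi'$ the right derivative, concavity gives

$$\varphi(\Gamma(y))-\varphi(y^{-2})\ge\varphi'(\Gamma(y))\big(\Gamma(y)-y^{-2}\big).$$

The function $\varphi'(\Gamma(y))$ is nondecreasing with values in $[0,1]$. On $[\eta_0,1]$ it is thus a mixture of indicators of intervals $[\eta,1]$, of total mass at most one. Using also $\varphi\ge-1$, we obtain

$$\int_0^1\varphi(\Gamma(y))\,dy\ge\int_{\eta_0}^1\log(y^{-2})\,dy-2\epsilon-\eta_0.$$

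Since $\int_0^1\log(y^{-2})\,dy=2$, the right side exceeds $2-\delta$ for small $\eta_0$ and $\epsilon$. ∎

## B State changes: sharpness

In this appendix the model is lazy and the maximum degree is four. The *volume* of a set is the sum of its graph degrees. A *bridge* is a path whose interior nodes have degree two. An *expander* is a 3-regular graph whose Laplacian spectral gap is at least a fixed positive constant. Such graphs exist on every large even number of nodes [F08].

### B.1 Expected disagreement

Let $\bar\rho=\mathbb E\rho$, extended bilinearly to signed measures. Put $c_p=2p(1-p)$ and $\omega_x=c_p+\bar\rho(a_x,a_x)$. Conditional independence of the updates gives

$$\bar\rho(x,y)=c_p+\bar\rho(a_x,a_y)-\omega_x\mathbb I\{x=y\}.$$

We have $\mathbb EK_x=\sum_ya_{x,y}\bar\rho(x,y)\le\omega_x$, and $\bar\rho(x,y)\le8\omega_x$ for adjacent $x$ and $y$.

Suppose that the edges leaving a set $S$ begin disjoint bridges from $c_j\in S$ to $e_j$, of lengths $r_j$, which do not return to $S$. Let $\phi$ equal $1$ on $S$, decrease linearly to $0$ along each bridge, and vanish elsewhere. The associated *test measure* is $\mu_x=d_x\phi_x/Z$, where $Z=\sum_xd_x\phi_x$. It satisfies

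$$\mu A-\mu=\frac1{2Z}\sum_j\frac{\delta_{e_j}-\delta_{c_j}}{r_j}.\tag{B.1}$$

Define

$$u(y)=\bar\rho(\mu,y),\qquad\lambda=1+\frac1{2Z}\sum_j\frac{\bar\rho(c_j,e_j)}{r_j}.$$

By the pair equation and the triangle inequality,

$$(u-Au)(y)=c_p+\bar\rho(\mu A-\mu,a_y)-\mu_y\omega_y\le\lambda-\mu_y\omega_y.\tag{B.2}$$

The function $u$ is 1-Lipschitz for $\bar\rho$. Integrating (B.2) against $\mu$ and using (B.1) therefore gives

$$\sum_y\mu_y^2\omega_y\le2\lambda.\tag{B.3}$$

**Lemma B.1.** *Let $H$ be an induced expander on $B\to\infty$ nodes. Suppose that the edges leaving $H$ begin $N$ disjoint bridges from $c_j\in H$ to $z_j\notin H$, of lengths $R_j\ge r$, where*

$$N=o(r),\qquad r^2\le B,\qquad\sum_jR_j=o(B).$$

*Put $\Lambda=\sum_j\bar\rho(c_j,z_j)/R_j$, and let $\tau_H$ be the hitting time of $H$ by the walk. For all $c\in H$ and $y\in V$,*

$$\bar\rho(c,y)\le C(1+\Lambda/B)(B+\mathbb E_y\tau_H).$$

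*Proof.* Use the test measure for $H$ and the first $r$ edges of each bridge. Then $Z$ is of order $B$. Put $u^*=\max_Hu$ and $\Sigma=B\lambda+\Lambda$.

Index the nodes of bridge $j$ by their distance $i$ from $c_j$. By (B.2), the function $u(i)+2\lambda i^2$ is convex. Hence

$$u(i)\le u(c_j)+is_j,\qquad s_j=\bar\rho(c_j,z_j)/R_j+2\lambda R_j,$$

and $\sum_js_j=\Lambda+o(B\lambda)$.

For $y\in H$, (B.2) now gives

$$\sum_{x\in H,\ x\sim y}\big(u(y)-u(x)\big)\le8\lambda+\sum_js_j\mathbb I\{y=c_j\}.$$

The left side sums to zero over $H$, so its $\ell_1$ norm is at most $C\Sigma$. The spectral gap then bounds the oscillation of $u$ on $H$ by $C\Sigma$.

Next we bound the mean of $u$ on $H$. By (B.3), $\sum_{y\in H}\omega_y\le CB^2\lambda$. Applying the Poincaré inequality of $H$ to each configuration $X_s$ gives

$$B^{-2}\sum_{x,y\in H}\bar\rho(x,y)\le CB^{-1}\sum_{y\in H}\omega_y\le CB\lambda.$$

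If $x$ is within $r$ steps along bridge $j$ and $y\in H$, then

$$\bar\rho(x,y)\le u(x)+u(y)\le2u^*+rs_j.\tag{B.4}$$

The mean of $u$ on $H$ is therefore at most

$$CB\lambda+\frac{Cr}B\sum_j(2u^*+rs_j)\le C\Sigma+o(u^*).$$

With the oscillation bound, this gives $u^*\le C\Sigma$.

Substituting (B.4) into the definition of $\lambda$, and using $N=o(r)$, yields $\lambda\le1+C\Lambda/B+o(\lambda)$. Thus $\lambda\le C(1+\Lambda/B)$ and $u^*\le C(B+\Lambda)$. Finally, (B.2) and optional stopping give $u(y)\le u^*+\lambda\mathbb E_y\tau_H$, and $\bar\rho(c,y)\le u(c)+u(y)$. ∎

### B.2 Proof of Theorem 3.2

**Construction.** Fix $\epsilon\in(0,1/100)$ and let $J\to\infty$. A *unit* of level zero is an expander on $2J$ nodes with a chosen root. Given a unit of volume $Q$, put

$$Q'=Q^{2-3\epsilon},\qquad L=\left\lceil\frac{\log\log Q}{\log(1+\epsilon)}\right\rceil.$$

The unit of the next level has two kinds of parts.

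- Its *core* $H$ is an expander of volume $(1+\epsilon)^{-L}Q'+O(1)$.
- For $l=1,\dots,L$, its *layer* $l$ consists of $\lfloor\epsilon(1+\epsilon)^{-l}Q'/Q\rfloor$ copies of the given unit.

The root of each copy in layer $l$ is joined to its own node of $H$ by a bridge of length

$$R_l=\left\lceil Q^{1-\epsilon}e^{-l\sqrt{\log Q}}\right\rceil.$$

Another node of $H$ is the new root. Our graph is the unit of level $J$. It has maximum degree four, and

$$\log\log n=(1+o(1))J\log(2-3\epsilon).$$

The core has $B\asymp Q'/\log Q$ nodes. Its bridges, including the one leading to the next level, have total length $O(Q^{2-4\epsilon})$. Lemma B.1 applies to it with $r=\lceil Q^{1-2\epsilon}\rceil$.

The core together with the layers beyond $l$ has volume $(1+\epsilon)^{-l}Q'$, up to relative error $O(Q^{-\epsilon/2})$. A unit of volume $Q$ has diameter at most $Q^{0.6}$.

**A recursion.** For a unit $U$ attached by a bridge of length $R$ from $c$ to its root $z$, define

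$$F_U=\frac{\bar\rho(c,z)}{2R\,\mathrm{vol}(U)}.$$

Set $F_U=0$ for the whole graph. Consider a unit of positive level with value $F'$. Let $F_l$ be the largest value in its layer $l$, and let $F^*=\max_lF_l$.

Take $U$ in layer $l$. Let $\mu$ be the test measure for $U$ and its bridge, with normalization $Z$, and let $u=\bar\rho(\mu,\cdot)$. By (B.1) and (B.2), $u-Au\le1+A\psi$, where

$$\psi(y)=\frac{\bar\rho(c,y)-\bar\rho(z,y)}{2ZR_l}\le\frac{-\bar\rho(c,z)+2\min\{\bar\rho(c,z),\bar\rho(c,y)\}}{2ZR_l}.$$

Let $S$ consist of the core, the layers beyond $l$, and their bridges. Let $\nu$ be the test measure for $S$ and all the bridges leaving it. The measure $\nu A$ gives mass $1-O(Q^{-\epsilon/2})$ to $S$.

For $y\in S$, the bound of a hitting time by a constant times distance times volume gives $\mathbb E_y\tau_H\le CR_{l+1}Q$. Also $\Lambda/B\le C(F'+F^*)\log Q$. Lemma B.1 therefore yields

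$$\frac{\bar\rho(c,y)}{2ZR_l}\le Ce^{-\sqrt{\log Q}}(1+F'+F^*)\log Q\qquad(y\in S).$$

Put $E=(\log Q)^{-4}(1+F'+F^*)$. For large $Q$, we conclude that

$$\langle\nu,u-Au\rangle\le1-F_U+E/2.$$

On the other hand, (B.1) for $\nu$ and the Lipschitz property of $u$ give

$$\langle\nu,u-Au\rangle\ge-(1+\epsilon)^l\Big(F'+\sum_{i\le l}\epsilon(1+\epsilon)^{-i}F_i\Big)-E/2.$$

Define $P_0=1+F'+E$ and $P_l=P_0+\sum_{i\le l}\epsilon(1+\epsilon)^{-i}F_i$. The two bounds show that $F_l\le(1+\epsilon)^lP_l$. Hence $P_l\le P_{l-1}+\epsilon P_l$, and

$$F_l\le\left(\frac{1+\epsilon}{1-\epsilon}\right)^lP_0.$$

In particular, $F^*\le(\log Q)^3P_0$. It follows that $P_0\le(1+O(1/\log Q))(1+F')$.

**Conclusion.** The values of $\log Q$ grow geometrically with the level, so $\sum1/\log Q=o(1)$ over all levels. Consider a level-zero unit lying in layers $l_1,\dots,l_J$ of the successive units that contain it. Iterating the recursion gives

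$$F_U\le CJ\left(\frac{1+\epsilon}{1-\epsilon}\right)^{l_1+\dots+l_J}.$$

By (B.3), every node $y$ of this unit satisfies

$$\mathbb EK_y\le CJ^3\left(\frac{1+\epsilon}{1-\epsilon}\right)^{l_1+\dots+l_J}.\tag{B.5}$$

The level-zero units contain all but a fraction $O(\sum1/\log Q)=o(1)$ of the nodes. For a uniformly chosen such unit, the $l_j$ are independent, with

$$\mathbb P[l_j=l]\le(1+o(1))\,\epsilon(1+\epsilon)^{-l}.$$

Their means are at most $(1+o(1))(1+\epsilon)/\epsilon$, and their variances are bounded. By Chebyshev's inequality, for all but $o(n)$ nodes the bound (B.5) is at most

$$e^{(2+O(\epsilon))J}=(\log n)^{2/\log2+O(\epsilon)}.$$

Choosing $\epsilon$ small and applying Markov's inequality proves the theorem. ∎

## C Parameter estimation

### C.1 Proof of Lemma 4.1

Let $S$ be the support of $a_u$ and put $\alpha=1/D_u$. Then $|S|\le1/\alpha$, and all positive entries in the rows indexed by $S$ are at least $\alpha$. Define

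$$q_{s,v}=a_v^\top X_s,\qquad I_{s,v}=\mathbb I\{0<q_{s,v}<1\},\qquad H_v=\sum_sI_{s,v}.$$

Since $a_{u,u}>0$, we have $H_u\ge K_u$.

Suppose that $\xi_s$ is $\mathcal F_{s+1}$-measurable, has conditional mean zero given $\mathcal F_s$, and satisfies $|\xi_s|\le I_{s,v}$. The supermartingales $\exp(\pm\theta\sum\xi_s-\frac{\theta^2}2\sum I_{s,v})$ give

$$\mathbb P\Big[H_v\ge h',\ \Big|\sum_s\xi_s\Big|>\theta H_v\Big]\le2e^{-\theta^2h'/2}.\tag{C.1}$$

Take $\theta=\alpha^6\epsilon/256$ and $h'=\alpha h/2$. Let $p_s=\sum_xa_{u,x}\mathbb I\{X_{s,x}=X_{s+1,u}\}$. We apply (C.1) to three families of sequences.

1. For $v\in S\setminus\{u\}$, use the conditionally centered version of $I_{s,u}\mathbb I\{X_{s+1,u}\ne X_{s+1,v}\}$. It is bounded by $I_{s,u}$.
2. For $x\in V$, use $\xi_{s,x}=\alpha I_{s,u}\big(\mathbb I\{X_{s,x}=X_{s+1,u}\}/p_s-1\big)$. It is bounded by $I_{s,u}$.
3. For $v\in S$ and $x\in V$, use $(X_{s+1,v}-q_{s,v})X_{s+1,x}-\mathbb I\{x=v\}q_{s,v}(1-q_{s,v})$. It is bounded by $I_{s,v}$.

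There are at most $3n/\alpha$ sequences, so the total exceptional probability is at most the bound in the lemma. Assume that no exceptional event occurs and that $H_u\ge h$.

When $I_{s,u}=1$, the nodes $u$ and $v$ disagree at time $s+1$ with conditional probability at least $\alpha$. Such a disagreement implies $I_{s+1,v}=1$. The first family therefore gives $H_v\ge\alpha H_u/2\ge h'$ for all $v\in S$.

Put $\Delta=\hat a_u-a_u$, and define $\hat p_s$ as $p_s$ with $\hat a_u$ in place of $a_u$. Then $|\hat p_s-p_s|=|\Delta^\top X_s|$. Since $\log''\le-1$ on $(0,1]$, optimality of $\hat a_u$ gives

$$\frac12\sum_s(\Delta^\top X_s)^2\le\sum_s\left(\frac{\hat p_s}{p_s}-1\right)\le\frac1\alpha\sum_x\Delta_x\sum_s\xi_{s,x}\le\frac{\theta H_u}\alpha\|\Delta\|_1.\tag{C.2}$$

In the middle inequality we used that $p_s=1\ge\hat p_s$ when $I_{s,u}=0$.

The negative part of $\Delta$ is supported on $S$ and has mass $\|\Delta\|_1/2$. So some $v\in S$ has $|\Delta_v|\ge\alpha\|\Delta\|_1/2$. Since $q_{s,v}(1-q_{s,v})\ge\alpha I_{s,v}/2$, the third family gives

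$$\left|\sum_s(X_{s+1,v}-q_{s,v})\,\Delta^\top X_{s+1}\right|\ge H_v\left(\frac{\alpha|\Delta_v|}2-\theta\|\Delta\|_1\right)\ge\frac{\alpha^2}8H_v\|\Delta\|_1.$$

Note that $\Delta^\top X_s=0$ at consensus. The Cauchy–Schwarz inequality now yields

$$\sum_s(\Delta^\top X_s)^2\ge\frac{\alpha^4}{64}H_v\|\Delta\|_1^2\ge\frac{\alpha^5}{128}H_u\|\Delta\|_1^2.$$

Combining this with (C.2) gives $\|\Delta\|_1\le256\theta/\alpha^6=\epsilon$. ∎

### C.2 Proof of Theorem 4.2

Use the graph of Appendix B.2 with $\epsilon<\min\{c/5,1/100\}$. Consider the level-zero units with $l_1=\dots=l_J=1$. There are at least $n(\log n)^{-O(1)}$ of them. By (B.5), their nodes satisfy $\mathbb EK_y\le(\log n)^{4\epsilon}$.

Let $N_y$ be the number of distinct ancestors of the points $(y,s)$, $s\ge0$. Given the copying choices, each change of ancestor causes a change of state with probability $2p(1-p)$. Hence

$$\mathbb EN_y\le1+\frac{\mathbb EK_y}{2p(1-p)}.$$

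In each of these units, choose an induced path $u_i,x_i,y_i$. By Jensen's inequality, $u_i$ and $x_i$ both stay in state $1$ throughout a realization with probability at least $p^{\mathbb EN_{u_i}+\mathbb EN_{x_i}}$. Their paths thus coincide in all observed realizations with probability at least

$$\exp\left(-C(\log n)^{1-c+4\epsilon}\right)=n^{-o(1)}.$$

Now interchange the labels of $u_i$ and $x_i$ with probability $1/2$, independently for each $i$. When their paths coincide, the likelihood is invariant under this interchange. The interchange does alter the neighborhood of $y_i$, so any estimator misidentifies that neighborhood with conditional probability at least $1/2$.

Summing over $i$, the expected number of errors under the random labeling is at least $n^{1-o(1)}$. The same therefore holds for some fixed labeling. ∎

## References

[A17] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau and M. A. Nowak. Evolutionary dynamics on any population structure. *Nature* 544, 2017.

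[ABHHQ22] L. Avena, R. Baldasso, R. S. Hazra, F. den Hollander and M. Quattropani. Discordant edges for the voter model on regular random graphs. arXiv:2209.01037, 2022.

[B92] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis* 2, 1992.

[BFK96] E. Ben-Naim, L. Frachebourg and P. L. Krapivsky. Coarsening and persistence in the voter model. *Physical Review E* 53, 1996.

[BGS18] G. Bresler, D. Gamarnik and D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory* 64, 2018.

[BL76] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[DHS25] H. Du, S. Ha and O. Solé-Pi. Sharp threshold for network recovery from voter model dynamics. arXiv:2504.04748, 2025.

[F08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society* 195, 2008.

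[HL75] R. Holley and T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability* 3, 1975.

[HP01] Y. Hassin and D. Peleg. Distributed probabilistic polling and applications to proportionate agreement. *Information and Computation* 171, 2001.

[L05] R. Lyons. Asymptotic enumeration of spanning trees. *Combinatorics, Probability and Computing* 14, 2005. arXiv:math/0212165.

[MOA11] A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

[NS12] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. *Proceedings of ACM SIGMETRICS*, 2012.

[SWMM26] E. Shen, T. Wu, M. Majid and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.

[VZ22] M. Vojnović and K. Zhou. Dynamics and inference for voter model processes. arXiv:2211.13628, 2022.
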